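# Does Bayes learn in its sleep?

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen, Adamskiy and Warmuth explained the Mixing Past Posteriors update as Bayesian inference about a model that is sometimes asleep. A sleeping model repeats the learner's own forecast. This Bayesian therefore believes that its data are an unlabeled blend of real outcomes and echoes of its own predictions. We ask whether it learns the true model when that belief is correct.

The key quantity is the *overlap*: the number of rounds in which two independent draws of the wake pattern are both awake. For every prior on wake patterns, learning requires infinite overlap. For all stationary priors, and for all priors that yield Mixing Past Posteriors by renewal, infinite overlap also suffices. In the renewal case the overlap is the effective sample size. Moreover, for two models the Bayesian forecast is then as damaging an echo as any, and it can hide a model that a constant forecast would reveal. For general priors an overlap of order $\sqrt T$ in $T$ rounds suffices, and this is sharp up to a logarithm.

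## 1 Introduction

Outcomes $y_1,y_2,\ldots$ arrive one at a time, and we have models $m=1,\ldots,M$ for them. A *partition specialist* [KAW12] pairs a model $m$ with a *circadian* $\chi$, the set of rounds in which it is awake. While awake it predicts as $m$ does. While asleep it copies the forecast of the Bayesian mixture of all specialists [FSSW97, CV09]. Koolen, Adamskiy and Warmuth showed that Mixing Past Posteriors (MPP) [BW02] is Bayes with a suitable prior on circadians. They used the resulting joint distribution $\mathcal P$ to prove regret bounds.

A joint distribution also says how the data arise. According to $\mathcal P$, Nature draws one model and one circadian. In awake rounds the outcome is *real*, drawn from the model. In all other rounds it is an *echo*, drawn from the learner's forecast. The learner is not told which is which. If the data do arise in this way, does the posterior find the model?

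Plenty of real data is not enough. Suppose that $\chi$ is equally likely to be the odd rounds or the even rounds. Bayes then runs one ordinary Bayesian mixture on each of the two subsequences. A mixture fed its own samples looks exactly like a randomly drawn model. So each subsequence points to a model, and when they disagree nothing reveals which one is real. A learner that always forecast with model 1 would have had no such trouble.

To see what goes wrong, draw two circadians $\chi,\chi'$ independently from the prior and define their *overlap*

$$J_T:=|\chi\cap\chi'\cap[1,T]|.$$

We prove the following.

- For every prior, the probability of misidentifying the model is at least a quarter of the mean of $\rho^{2J_T}$, where $\rho$ is the affinity between the models (Theorem 1). This is the classical testing bound with the overlap in place of the sample size.
- For renewal priors, which cover every MPP scheme, Bayes learns if and only if the overlap is almost surely infinite (Theorem 2). Separating two models at Hellinger distance $\delta$ takes an overlap of order $1/\delta^2$.
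- For two models, that much overlap suffices however the echoes adapt to the past (Theorem 4). So whenever Bayes reveals the model, every echo rule does. The converse fails badly (Theorem 6).
- For arbitrary priors an overlap of order $\sqrt T$ suffices, which settles all stationary priors (Theorem 7). Below that level the answer can depend on the models, so no criterion on circadians alone exists (Theorem 8).

The closest earlier work concerns a fixed background in place of the echoes. Harris and Keane [HK97] tossed a biased coin at the times of a homogeneous renewal process and a fair coin otherwise. They showed that infinite overlap makes the biased coin detectable, and conjectured that detectability does not depend on the bias. Levin, Pemantle and Peres [LPP01] refuted the conjecture. The usual second-moment lower bound for such problems needs an exponential moment of the overlap [ABDL10]. We extend the Harris–Keane theorem to adaptive backgrounds, inhomogeneous renewals and finite samples. We also show that their criterion becomes exact, with no moment condition, when the background is the Bayesian forecast.

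Learners that consume their own output have been studied intensively in recent years. The topics include collapse under retraining [SSZ+24, GSD+24], adversarial replay [DFHS25], and series criteria for consistent PAC learning [PAC26]. When rounds are awake independently with probabilities $\sigma_t$, our learner is Newton's recursion [New02], also known as Soft-Bayes [OLL17], whose behavior on its own samples is analyzed in [FP20]. In that case our criterion reduces to the familiar condition $\sum_t\sigma_t^2=\infty$. Our contribution concerns *dependent* arrivals of real data, where the sum of squares gives the wrong answer, as the odd/even example shows.

The results also have a second reading. Under $\mathcal P$ the outcomes have the same law as if *every* round were an echo. So this Bayesian can learn from contaminated data exactly when it would collapse onto a single model on purely self-generated data. We use this to determine which MPP schemes collapse.

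## 2 Bayes and echoes

The models are $M\ge2$ distinct memoryless distributions $P_m$ with full support on a finite alphabet. We use three measures of their separation:

$$\delta:=\min_{m\ne m'}\big\|\sqrt{P_m}-\sqrt{P_{m'}}\big\|_2,\qquad \rho:=\min_{m\ne m'}\sum_y\sqrt{P_m(y)P_{m'}(y)},\qquad \lambda:=\max_{m,m',y}\frac{P_m(y)}{P_{m'}(y)}.$$

An *echo rule* is a known function that maps the past $y_{<t}$ to a mixture $Q_t$ of the models. The joint $\mathcal P$ draws $m$ uniformly and, independently, $\chi\subseteq\{1,2,\ldots\}$ from the circadian prior. It then draws $y_t$ from $P_m$ if $t\in\chi$ and from $Q_t$ otherwise. Let $\mathrm{err}_T$ be the smallest probability of error of any estimate of $m$ from $y_{\le T}$. We say that the rule *learns* if $\mathrm{err}_T\to0$.

Let $\mathbb Q$ be the law under which every $y_t$ is drawn from $Q_t$. The symbol $\mathbb E$ and all martingales refer to $\mathbb Q$. We write $\Pr$ and $\langle\cdot\rangle$ for probability and expectation over independent circadians $\chi,\chi'$, with the outcomes held fixed. Put $u_t:=\Pr(t\in\chi)$ and $r_t(m):=P_m(y_t)/Q_t(y_t)\le\lambda$. The weight of a specialist, the weight of a model, and the awake weight of a model are

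$$w_t(m,\chi):=\frac1M\prod_{s\in\chi,\ s\le t}r_s(m),\qquad \pi_t(m):=\langle w_t(m,\chi)\rangle,\qquad b_t(m):=\langle \mathbf 1_{t\in\chi}\,w_{t-1}(m,\chi)\rangle .$$

Rounds with $u_t=0$ enter no weight, and we omit them from all sums. Since $\mathcal P(m,y_{\le t})=\pi_t(m)\,\mathbb Q(y_{\le t})$, we have

$$\mathrm{err}_T=\mathbb E\Big[\sum_m\pi_T(m)-\max_m\pi_T(m)\Big].$$

Each $\pi_t(m)$ is a martingale. Its increment $b_t(m)(r_t(m)-1)$ has conditional variance $b_t(m)^2d_t(m)$, where

$$d_t(m):=\sum_y\frac{(P_m(y)-Q_t(y))^2}{Q_t(y)}\ \ge\ \big\|\sqrt{P_m}-\sqrt{Q_t}\big\|_2^2 .$$

By the triangle inequality, an echo can imitate only one model at a time:

$$d_t(m)\ge\delta^2/4\quad\text{for all but at most one }m. \tag{1}$$

**Bayes** The predictor of [KAW12] is the echo rule $Q_t=\sum_m v_t(m)P_m$ with $v_t(m)\propto b_t(m)$. (If $u_t=0$, any $Q_t$ will do.) For this rule the increments of $\pi_t$ sum to zero over $m$. Hence $\sum_m\pi_t(m)=1$, the law of the outcomes under $\mathcal P$ is $\mathbb Q$, and $\pi_t$ is the posterior.

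For a distribution $v$ let $G(v):=1-\sum_m v(m)^2$. Since $1-\max v\le G(v)\le2(1-\max v)$, Bayes satisfies

$$\tfrac12\,\mathbb E\,G(\pi_T)\ \le\ \mathrm{err}_T\ \le\ \mathbb E\,G(\pi_T)=\sum_{m\ne m'}\mathbb E[\pi_T(m)\pi_T(m')]. \tag{2}$$

**Pairs of specialists** For any echo rule, fix $m\neq m'$ and put $Y_t:=w_t(m,\chi)\,w_t(m',\chi')$. Then

$$\langle Y_t\rangle=\pi_t(m)\pi_t(m'),\qquad \langle\mathbf 1_{t\in\chi\cap\chi'}Y_{t-1}\rangle=b_t(m)b_t(m').$$

Each $r_t$ has conditional mean one, so

$$\mathbb E[Y_t\mid y_{<t}]=\begin{cases}c_tY_{t-1}&\text{if }t\in\chi\cap\chi',\\ Y_{t-1}&\text{otherwise,}\end{cases}\qquad\text{where}\quad c_t:=\sum_y\frac{P_m(y)P_{m'}(y)}{Q_t(y)}. \tag{3}$$

Note that $c_t-1$ is the conditional covariance of $r_t(m)$ and $r_t(m')$. When $M=2$, the value $Q_t(y)$ lies between $P_1(y)$ and $P_2(y)$. Then $(r_t(1)-1)(r_t(2)-1)\le0$, so $c_t\le1$ and $Y_t$ is a supermartingale.

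**Theorem 1.** *For every circadian prior, Bayes satisfies*

$$\mathbb E\,G(\pi_T)\ge\Big(1-\frac1M\Big)\big\langle\rho^{2J_T}\big\rangle\qquad\text{and}\qquad \mathrm{err}_T\ge\frac14\big\langle\rho^{2J_T}\big\rangle .$$

*In particular, Bayes does not learn if $\Pr(J_\infty<\infty)>0$.*

*Proof.* Cauchy–Schwarz gives $c_t\ge\big(\sum_y\sqrt{P_m(y)P_{m'}(y)}\big)^2\ge\rho^2$. So (3) yields $\mathbb E Y_T\ge\rho^{2J_T}/M^2$. Average over $\chi,\chi'$, sum over $m\ne m'$, and apply (2). □

The bound on $\mathbb EY_T$ holds for every echo rule. In general it says nothing about the error, because the expectation may come from rare outcomes with enormous weights. Self-reference rules this out by keeping the weights below one.

## 3 Learning under renewal priors

Call a prior *renewal* if for every $t$ the parts of $\chi$ before and after $t$ are independent given $t\in\chi$. We do not assume homogeneity in time. Both circadian priors of [KAW12] are renewal. For this class we first match Theorem 1 from above, and then compare Bayes with all other echo rules.

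### 3.1 The sample size of Mixing Past Posteriors

Fix $T$, and declare rounds $0$ and $T+1$ awake in every circadian. Let $\gamma_t(q)$ be the probability that $q$ is the last awake round before $t$, given that $t$ is awake. Read backwards, $\chi$ is a Markov chain that steps from $t$ to $q$ with probability $\gamma_t(q)$. We call a run of this chain a *lineage*.

Split $b_t$ according to the previous awake round. The renewal property gives

$$\frac{b_t(m)}{u_t}=\frac{\gamma_t(0)}M+\sum_{q=1}^{t-1}\gamma_t(q)\,\frac{b_q(m)}{u_q}\,r_q(m).$$

For Bayes we have $\sum_m v_q(m)r_q(m)=1$. By induction $b_t/u_t$ sums to one, and so equals $v_t$. Therefore

$$v_t=\sum_{q<t}\gamma_t(q)\,\tilde v_q,\qquad\text{where}\quad \tilde v_0(m):=\frac1M,\quad \tilde v_q(m):=v_q(m)r_q(m), \tag{4}$$

and $v_{T+1}=\pi_T$. This is MPP with mixing scheme $\gamma$, as found for specific priors in [KAW12, RH21].

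**Theorem 2.** *For every renewal prior and every integer $n\ge1$, Bayes satisfies*

$$\mathrm{err}_T\le\Pr(J_T<n)+\frac{16M}{\delta^2n}.$$

*Hence Bayes learns if and only if $J_\infty=\infty$ almost surely.*

The proof adapts the method of tracing two lineages back in time, which is standard for interacting diffusions and seed bank models [CG94, BGKS13].

*Proof.* Put $\kappa:=\delta^2/(16M)$ and $g(x):=x-\kappa x^2$. On $[0,1]$ the function $g$ is concave, increasing and 1-Lipschitz. Let $m_0$ be the exceptional model of (1) in round $q$, or any model if there is none. Then

$$G(v_q)-\mathbb E[G(\tilde v_q)\mid y_{<q}]=\sum_m v_q(m)^2d_q(m)\ge\frac{\delta^2}4\cdot\frac{(1-v_q(m_0))^2}{M}\ge\kappa\,G(v_q)^2 .$$

Write $x_q:=\mathbb E\,G(v_q)$ and $K(s,t):=1-\mathbb E[\tilde v_s\cdot\tilde v_t]$. By Jensen's inequality, $K(q,q)\le g(x_q)$ for $q\ge1$.

For $s<t$ we have $\mathbb E[\tilde v_t\mid y_{<t}]=v_t$, so (4) gives

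$$K(s,t)=\sum_q\gamma_t(q)K(s,q)\qquad\text{and}\qquad x_t=\sum_{q,q'}\gamma_t(q)\gamma_t(q')K(q,q').$$

Start from the second identity and repeatedly apply the first to the later argument, until the two arguments agree. We obtain

$$x_t=\sum_{q<t}\Gamma_t(q)K(q,q)\ \le\ \Gamma_t(0)+\sum_{q=1}^{t-1}\Gamma_t(q)\,g(x_q),$$

where $\Gamma_t$ is the law of the latest common round before $t$ of two independent lineages started at $t$.

Let $p_t(n)$ be the probability that these lineages share fewer than $n$ rounds in $[1,t)$, and let $\epsilon_n:=1/(1+\kappa n)$. We show by induction on $n$ that $x_t\le\epsilon_n+p_t(n)$ for all $t$. For $n=0$ this holds because $x_t\le1$. For the step, note that $g(\epsilon_n)\le\epsilon_n/(1+\kappa\epsilon_n)=\epsilon_{n+1}$. Hence $g(x_q)\le\epsilon_{n+1}+p_q(n)$, and

$$x_t\le\epsilon_{n+1}+\Gamma_t(0)+\sum_{q=1}^{t-1}\Gamma_t(q)p_q(n)=\epsilon_{n+1}+p_t(n+1).$$

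Take $t=T+1$ and apply (2). The "only if" part is Theorem 1. □

For the Markov chain prior of [KAW12] with stationary wake probability $\sigma$, the real outcomes arrive at rate $\sigma$ while the overlap grows at rate $\sigma^2$. Their tuning for a pool of $N$ models has $\sigma=1/N$. In the long run it thus takes $N$ real outcomes to gain one unit of overlap.

Now start from any mixing scheme. A lineage from $t$ is a renewal circadian on $[1,t)$, and by (4) its final posterior is the MPP weight vector $v_t$. Theorems 1 and 2 therefore tell us when MPP collapses.

**Corollary 3.** *Run MPP with any mixing scheme on outcomes sampled from its own forecasts. Then $\max_m v_t(m)\to1$ in probability if and only if the number of rounds shared by two independent lineages from $t$ tends to infinity in probability.*

If all past posteriors get equal weight, a lineage contains round $s$ with probability $1/(s+1)$. The expected overlap is bounded, and MPP does not collapse.

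Suppose instead that the posterior at lag $i$ gets weight proportional to $i^{-\beta}$ with $\beta>1$, and that lags reaching before round 1 count for the initial prior. Lineages are then ordinary renewal processes. Two of them meet infinitely often exactly when their renewal sequence is not square summable. By the standard Fourier criterion (see [HS13]) this happens when $\int_0^1x^{2-2\beta}dx=\infty$. So MPP collapses if and only if $\beta\ge3/2$, whatever the models are.

### 3.2 Other echo rules

Could some other forecast hide the model better than Bayes does? The proof above no longer applies, because the weights are unbounded and the rule can steer the awake weight. We control this by counting the common rounds with weights taken from a last-exit decomposition, as in the potential theory of Markov chains.

**Theorem 4.** *Let $M=2$. For every renewal prior, every echo rule and every integer $n\ge1$,*

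$$\mathrm{err}_T\le\frac12\sqrt{\Pr(J_T<n)}+2\Big(\frac{\lambda^2}{\delta^2n}\Big)^{1/12}.$$

*Proof.* Put $p:=\Pr(J_T<n)$ and $z:=\lambda/(\delta\sqrt n)$. We may assume $z\le1$.

*Weighting the common rounds.* The set $I:=\chi\cap\chi'\cap[1,T]$ inherits the renewal property. Let $\omega_t$ be the probability that $t$ is among the last $n$ elements of $I$, given $t\in I$. Put $\Omega:=\sum_{t\in I}\omega_t$ and $u_{t|s}:=\Pr(t\in\chi\mid s\in\chi)$. Counting the last $n$ elements of $I$, and using renewal at $t$ for the second identity, gives

$$\langle\Omega\rangle=\sum_t\omega_tu_t^2=\langle\min(n,J_T)\rangle\le n,\qquad \sum_{t\ge s}\omega_tu_{t|s}^2=\big\langle\min(n,|I\cap[s,T]|)\ \big|\ s\in I\big\rangle\le n. \tag{5}$$

Fix $k>0$ and split $\Omega$ at the first element of $I$ where the running sum reaches $k$, if there is one. The part before this element is less than $k$. By (5), the rest has conditional mean at most $n$. So $n(1-p)\le\langle\Omega\rangle\le k+n\Pr(\Omega\ge k)$, that is,

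$$\Pr(\Omega<k)\le p+k/n. \tag{6}$$

*Stopping.* The sum $S_t:=\pi_t(1)+\pi_t(2)$ is a martingale with mean one. Fix $a\ge1$. Let $E$ be the event that $S_t\le a$ for all $t\le T$, so that $\mathbb Q(E^c)\le1/a$. Let $\tau$ be the first time $S_t$ exceeds $a$, with $\tau:=T$ on $E$. Since $S_\tau\le\lambda a$,

$$\sum_m\mathbb E\sum_{t\le\tau}b_t(m)^2d_t(m)=\sum_m\mathbb E\,\pi_\tau(m)^2-\frac12\le\lambda a-\frac12 . \tag{7}$$

Together with (1), this bounds the smaller of the two awake weights:

$$\mathbb E\sum_{t\le\tau}\min_m b_t(m)^2\le4\lambda a/\delta^2. \tag{8}$$

*The larger awake weight.* Fix $t$ and $m$, and consider the martingale $s\mapsto\langle\mathbf 1_{t\in\chi}\,w_{\min(s,\tau)}(m,\chi)\rangle$ for $0\le s<t$. It starts at $u_t/2$, and ends at $b_t(m)$ if $t\le\tau$. By renewal at $s$, its increments are $\mathbf 1_{s\le\tau}\,u_{t|s}\,b_s(m)(r_s(m)-1)$. Hence

$$\mathbb E[\mathbf 1_{t\le\tau}b_t(m)^2]\le\frac{u_t^2}4+\sum_{s<t}u_{t|s}^2\,\mathbb E[\mathbf 1_{s\le\tau}b_s(m)^2d_s(m)].$$

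Multiply by $\omega_t$ and sum over $t$ and $m$. By (5) and (7), the result is at most $n\lambda a$. Now use (8), $\omega_t\le1$ and Cauchy–Schwarz to get

$$\mathbb E\sum_{t\le\tau}\omega_t\,b_t(1)b_t(2)\le\sqrt{n\lambda a\cdot4\lambda a/\delta^2}=2azn. \tag{9}$$

*Conclusion.* Recall that $Y_t$ is a supermartingale with $Y_0=1/4$. For $t\le T$ the event $\{t\le\tau\}$ contains $E$ and is determined by $y_{<t}$. So $\mathbb E[\mathbf 1_EY_T]\le\mathbb E[\mathbf 1_{t\le\tau}Y_{t-1}]$. Using $1\le\mathbf 1_{\Omega<k}+\Omega/k$, followed by (6) and (9), we find

$$\mathbb E[\mathbf 1_E\,\pi_T(1)\pi_T(2)]\le\frac{\Pr(\Omega<k)}4+\frac1k\,\mathbb E\sum_{t\le\tau}\omega_tb_t(1)b_t(2)\le\frac p4+\frac k{4n}+\frac{2azn}k .$$

The choice $k=n\sqrt{8az}$ makes this $p/4+\sqrt{2az}$. Finally, $\mathrm{err}_T\le\mathbb E\sqrt{\pi_T(1)\pi_T(2)}$. Apply Cauchy–Schwarz on $E$ and on $E^c$, using $\mathbb E[\pi_T(1)\pi_T(2)]\le1/4$ for the latter. This gives

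$$\mathrm{err}_T\le\frac{\sqrt p}2+(2az)^{1/4}+\frac1{2\sqrt a}.$$

Take $a=z^{-1/3}$. □

**Corollary 5.** *Consider any sequence of two-model problems with renewal priors and bounded $\lambda$. The models, the prior and the horizon may all vary. The following are equivalent:*

1. *$\delta^2J_T\to\infty$ in probability;*
2. *the error of Bayes tends to zero;*
3. *the error tends to zero uniformly over all echo rules.*

*Proof.* Theorem 4 with $n=\lceil C/\delta^2\rceil$ and $C$ large shows that 1 implies 3, and 3 implies 2. For two models $\rho=1-\delta^2/2\ge\lambda^{-1/2}$, so $\ln(1/\rho)\le(1-\rho)/\rho\le\sqrt\lambda\,\delta^2/2$. Theorem 1 then bounds the error of Bayes below by $\frac14\langle e^{-\sqrt\lambda\,\delta^2J_T}\rangle$, so 2 implies 1. □

With $n$ clean samples, the corresponding condition is $\delta^2n\to\infty$. In this sense the overlap is the sample size, and Bayes is a least informative echo. Other echoes can be far more informative.

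**Theorem 6.** *Let $\varepsilon>0$ and let $f(T)\to\infty$ arbitrarily slowly. There is a renewal prior with at least $T/f(T)$ real outcomes in the first $T$ rounds, for all large $T$, such that the constant rule $Q_t=P_1$ learns while Bayes has $\mathrm{err}_T\ge1-1/M-\varepsilon$ for all $T$.*

*Proof.* Let $k_j:=\lceil2^j/\varepsilon^2\rceil$ for $j\ge1$. Choose $\ell_j\ge2k_{j+1}$ so large that $f(T)\ge2k_{j+1}$ for all $T\ge\ell_j$. Epoch $j$ has $k_j\ell_j$ rounds. Independently in each epoch, $\chi$ consists of one uniformly random residue class modulo $k_j$. This prior is renewal. If $T$ lies in epoch $j+1$, the number of real outcomes is at least $T/k_{j+1}-1\ge T/f(T)$.

We have $\Pr(J_\infty>0)\le\sum_j1/k_j\le\varepsilon^2$. For Bayes, Theorem 1 gives

$$\mathbb E\sum_m\Big(\pi_T(m)-\frac1M\Big)^2=1-\frac1M-\mathbb E\,G(\pi_T)\le\varepsilon^2,$$

so $\mathbb E\max_m\pi_T(m)\le1/M+\varepsilon$.

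Under the constant rule, label each residue class of the last complete epoch by maximum likelihood. Output a label other than 1 if there is one, and 1 otherwise. By the Bhattacharyya bound the error is at most $k_jM(1-\delta^2/2)^{\ell_j}$, which tends to zero. □

In this example Bayes still *predicts* the real outcomes very well. By the specialist bound [KAW12, Theorem 1], its regret on them through epoch $j$ is at most $\ln M+\sum_{i\le j}\ln k_i$. Yet no observer of the data can name the model much better than by guessing.

## 4 Learning under general priors

We now drop the renewal property and return to Bayes with any number of models. Infinite overlap remains necessary. It is sufficient if it accumulates fast enough.

**Theorem 7.** *If $\liminf_T J_T/\sqrt T>0$ almost surely, then Bayes learns. For a stationary prior, Bayes learns if and only if two independent circadians intersect almost surely.*

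With more than two models $Y_t$ need not be a supermartingale. We repair this by starting late, an idea used for directed polymers in [CY06].

*Proof.* Fix $m\ne m'$ and put $V_t:=\mathbb E[b_t(m)^2d_t(m)+b_t(m')^2d_t(m')]$. These are variances of posterior increments, so $\sum_tV_t\le1$. We have $c_t-1\le\sqrt{d_t(m)d_t(m')}$ and $b_t\le1$. Together with (1), these give

$$\mathbb E[b_t(m)b_t(m')(c_t-1)_+]\le V_t,\qquad \mathbb E[b_t(m)b_t(m')]\le\frac2\delta\sqrt{V_t}. \tag{10}$$

Fix $t_0$. For $t\ge t_0$ let

$$\hat Y_t:=Y_t\Big/\prod_{s\in\chi\cap\chi',\ t_0<s\le t}\max(1,c_s).$$

By (3) this is a supermartingale, and $\hat Y_{t_0}\le\lambda^{2t_0}$. The difference $D_t:=Y_t-\hat Y_t\ge0$ satisfies

$$\mathbb E[D_t\mid y_{<t}]\le D_{t-1}+\mathbf 1_{t\in\chi\cap\chi'}(c_t-1)_+Y_{t-1}.$$

So (10) gives $\langle\mathbb ED_T\rangle\le\sum_{t>t_0}V_t$.

Let $\eta>0$ and $k:=\eta\sqrt T$. Multiply $\hat Y_T$ by $\mathbf 1_{J_T<t_0+k}+(J_T-J_{t_0})/k$, which is at least one. For the term of each common round $t$, use $\mathbb E\hat Y_T\le\mathbb EY_{t-1}$. Averaging over the circadians and applying (10) gives

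$$\mathbb E[\pi_T(m)\pi_T(m')]\le\sum_{t>t_0}V_t+\lambda^{2t_0}\Pr\big(J_T<t_0+\eta\sqrt T\big)+\frac2{\delta\eta\sqrt T}\sum_{t\le T}\sqrt{V_t}.$$

The last term tends to zero with $T$, because $\sum_t V_t$ converges. Let $T\to\infty$, then $\eta\to0$, then $t_0\to\infty$. By (2), Bayes learns.

If $\chi$ is stationary, so is $\chi\cap\chi'$. By the ergodic theorem this set has a density, and it is almost surely empty on the invariant event that the density is zero. So either $J_T$ grows linearly almost surely, or $\Pr(J_\infty=0)>0$ and Theorem 1 applies. □

In particular, Bayes learns under any prior whose circadians all have lower density above one half. The odd/even example shows that one half is not enough. It remains to look between finite overlap and overlap of order $\sqrt T$.

**Construction** Epoch $j\ge1$ consists of a day followed by a night. Each has $k_j$ slots of $\ell_j$ rounds. A circadian is a *lark* or an *owl* with equal probability. A lark is awake throughout every day and in one slot of each night. An owl is awake throughout every night and in one slot of each day. These slots are chosen uniformly and independently. Any two circadians share at least $\ell_j$ rounds of epoch $j$, so the overlap is always infinite.

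**Theorem 8.** *Let $M=2$.*

1. *For any two models there is a prior under which $J_T=\Omega(\sqrt T/\ln T)$ for every pair of circadians, and yet Bayes does not learn.*
2. *There is a single prior under which Bayes learns whenever $\rho<1/2$, and does not learn whenever $\lambda\le2$.*

*Proof.* Let $X_t$ be the posterior mass of the larks with model 1, and $X'_t$ that of the owls with model 2. Both are martingales in $[0,1]$ that start at $1/4$. For a given slot of day $j$, let $Z_t$ be the part of $X'_t$ that is awake in this slot. At the start of the day $Z_t\le1/k_j$. It stays constant until its slot begins, and is multiplied by $r_t(2)$ in each round of the slot.

*A condition for failure.* During the slot, the increments of $X'$ are those of $Z$. Since $\mathbb E[r_t(2)^2\mid y_{<t}]\le\lambda$, their expected squares sum to at most $\lambda^{\ell_j}/k_j^2$. Over all days, the expected squared increments of $X'$ therefore sum to at most

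$$\xi:=\sum_j\lambda^{\ell_j}/k_j.$$

The same holds for $X$ over all nights. Over all rounds, the sum for either martingale is at most one. Applying Cauchy–Schwarz to days and nights separately gives

$$\mathrm{err}_T\ge\mathbb E[X_TX'_T]=\frac1{16}+\sum_{t\le T}\mathbb E[\Delta X_t\,\Delta X'_t]\ge\frac1{16}-2\sqrt\xi .$$

So Bayes does not learn if $\xi\le2^{-12}$.

*A condition for success.* In each round of the slot, $\sqrt{X_tZ_t}$ is multiplied by $\sqrt{r_t(1)r_t(2)}$, whose conditional mean is $\rho$. At the end of the slot we thus have $\mathbb E[X_tZ_t]\le\mathbb E\sqrt{X_tZ_t}\le\rho^{\ell_j}/\sqrt{k_j}$. This bound on $\mathbb E[X_tZ_t]$ persists, because $X_tZ_t$ is an integral of the supermartingales $Y_t$. Summing over the slots gives $\mathbb E[X_TX'_T]\le\sqrt{k_j}\,\rho^{\ell_j}$ for all $T$ after epoch $j$.

The same bound holds with the models exchanged. For two larks or two owls with different models, the shared day or night gives the smaller bound $\rho^{k_j\ell_j}$. Hence $\mathbb E[\pi_T(1)\pi_T(2)]\le4\sqrt{k_j}\,\rho^{\ell_j}$, and Bayes learns if this tends to zero.

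*The parameters.* For part 1 take $\ell_j=1$ and $k_j=\lceil Cj\ln^2(j+1)\rceil$, with $C$ so large that $\xi\le2^{-12}$. Then $\Omega(\sqrt T/\ln T)$ epochs are complete by time $T$. For part 2 take $\ell_j=j$ and $k_j=2^{12}4^j$. If $\lambda\le2$ then $\xi\le2^{-12}$. If $\rho<1/2$ then $\sqrt{k_j}\,\rho^{\ell_j}=64(2\rho)^j\to0$. □

Under the second prior, Bayes tells apart coins with heads probabilities $0.95$ and $0.05$. It cannot reliably tell apart coins with heads probabilities $2/3$ and $1/3$, however long it watches.

## 5 Discussion

We took the Bayesian interpretation of Mixing Past Posteriors literally, as a description of a learner whose forecasts leak back into its data. For renewal priors and for stationary priors, that learner finds the model exactly when two independent circadians meet infinitely often. The dependence on signal strength discovered in [LPP01] disappears in both classes, and Theorem 8 shows that it can return outside them. Modeling the contamination correctly does not protect the learner, because its echoes imitate real data too well.

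Several questions remain open. Our bounds locate the sample size at which the error becomes small, but they do not match in its rate of decay. For renewal priors, is the error bounded by a power of $\langle e^{-c\delta^2J_T}\rangle$? Can the factor $M$ in Theorem 2 be reduced to $\ln M$? Does Theorem 4 extend to more than two models? Finally, how much regret must a forecaster accept in order to learn in cases where Bayes cannot?
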